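# A Reflected or Rescaled Copy of the Data Gives Very Wide Two-Layer Networks an ℓ₁ Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Functions with small Fourier ℓ₁-norm or small group path norm can be learned from few samples, but norm-based bounds do not show that gradient methods learn them. We prove that gradient flow does, after a simple change to the training set. Take an ordinary two-layer network in the standard parameterization, with independent random weights and zero initial biases. Append a constant coordinate to each input, and show each example a second time with its input negated (odd activations) or doubled (ReLU). Predict with a fixed combination of the two outputs. As the width grows, unregularized gradient flow on all parameters converges to an interpolant of ℓ₁ type.

For sine activation, bounded labels, a bounded input density and suitable initial scales, this interpolant competes with every function of bandwidth $O(R)$ and Fourier ℓ₁-norm $V$. With $n$ samples in dimension $k$, its root mean squared error is larger by at most $\tilde O((1+V)\sqrt{k\log R/n})$, even though it fits all label noise. For ReLU, noiseless labels and small initial output weights, it learns any ReLU network of group path norm $V$ on the corresponding unit ball to squared error $\tilde O(V^2k/n)$. Without the copies, the same very wide networks need exponentially many samples. The results are statistical: they give no useful bound on the width.

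## 1 Introduction

A network that generalizes on true labels can also fit random ones (Zhang et al., 2016). The paper *A Spectral Approach to Generalization and Optimization in Neural Networks* (Anonymous), cited below as [SA], proposed that true labels are distinguished by their spectrum. It bounds the Rademacher complexity of functions with bandwidth $B$ and Fourier ℓ₁-norm $V$ by roughly $V\sqrt{k\log(nB)/n}$. It also gives a bound for ReLU networks in terms of a group path norm.

The harder half of this proposal concerns the algorithm. Does gradient descent exploit a small norm without being told to? For sine networks, [SA] studies local minima whose frequencies are well separated. That analysis does not determine which minimum training reaches, or whether its risk is small.

We follow the whole trajectory of gradient flow for very wide networks with zero initial biases. The answer turns out to depend on whether each example is accompanied by a reflected or rescaled copy, although the copy carries no new information.

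- **Implicit bias (Theorem 1).** With the copies, and under a nondegeneracy condition on the inputs, the infinite-width limit minimizes a hyperbolic entropy among interpolants. The activation may be ReLU or any odd function with two bounded continuous derivatives.
- **Sine networks (Theorem 2).** For bounded labels, a bounded input density and suitable initial scales, the trained network attains the Fourier rate of [SA] up to logarithmic factors. It does so while interpolating arbitrary label noise, and without knowing $V$ or the noise level.
- **ReLU networks (Theorem 3).** For noiseless labels, non-atomic inputs and small initial output weights, the trained network has the sample complexity suggested by the group path norm, up to logarithmic factors.
- **Necessity of the copies (Theorem 4).** Without them, the wide limit needs about $2^k$ samples to learn a single sinusoid.

Training uses one learning rate for all parameters. There is no penalty, injected noise or early stopping, and convergence is proved as part of the theorems.

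## 2 Related work

Norm-constrained two-layer networks avoid the curse of dimensionality that affects linear methods (Barron, 1993; Bach, 2017). In the lazy regime, gradient descent is itself a linear method (Jacot et al., 2018; Chizat et al., 2019). Outside that regime, Chizat & Bach (2020) show that mean-field training with the logistic loss maximizes a variation-norm margin, assuming that the dynamics converge. The recent global results of Petit et al. (2026) are also conditional. Telgarsky (2023) obtains margin guarantees when neurons rotate little, and Mahankali et al. (2023) beat kernel methods on particular single-index targets.

Product parameterizations are known to select minimizers of the hyperbolic entropy (Woodworth et al., 2020; Ghai et al., 2020), and we use the same integration of the dynamics. Our observation is that an ordinary network already contains such a product, namely output weight times bias, and that copying the data makes this product responsible for the prediction. Bai & Lee (2020) suppress the linear term of a wide network by a different device, randomization. Basri et al. (2019) identified functions that bias-free ReLU networks cannot represent. Lyu et al. (2021) and Hajjar & Chizat (2022) study training on symmetric data in other regimes.

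Minimum ℓ₁-norm interpolation of noisy data has slow rates (Wang et al., 2022). Muthukumar et al. (2020) obtain better rates by fitting signal and noise separately. Zhou & Ge (2023) achieve this by gradient descent, using a specially designed sparse linear model. Haas et al. (2023) obtain benign overfitting in fixed dimension by adding spikes to a kernel. Our proof of Theorem 2 also separates a spike from a signal, but both arise from one entropy minimizer. The last part of that proof follows the analysis of the square-root lasso (Belloni et al., 2011).

## 3 Preliminaries

### 3.1 Supervised learning and generalization

The samples $(x_i,y_i)_{i=1}^n$, $n\ge2$, are i.i.d., with $x_i\in[-1,1]^k$. Write $\tilde x=(x,1)$, $y=(y_i)_i$ and $g(X)=(g(x_i))_i$. The risk of $g$ is $L(g)=\mathbb E(g(x_1)-y_1)^2$. The Euclidean norm is $|\cdot|$. Unless stated otherwise, $C$ is an absolute constant that may change from line to line.

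We use the following consequence of Theorem 1 of Srebro et al. (2010). Suppose a class has worst-case Rademacher complexity $\mathcal R_n$, and its functions and the labels are bounded by $K$. Then, with probability at least $1-\delta$, every $h$ in the class satisfies

$$\sqrt{L(h)}\le\frac{|y-h(X)|}{\sqrt n}+C\Big(\mathcal R_n\log^{3/2}n+K\sqrt{\log(1/\delta)/n}\Big).\tag{1}$$

### 3.2 Bandlimited functions and group path norms

For signed measures $\nu$ of total variation at most $V$, define

$$\mathcal G_V=\Big\{\int_{[-R,R]^{k+1}}\cos(w\cdot\tilde x)\,d\nu(w)\Big\},\qquad \mathcal H_V=\Big\{\int_{\mathbb R^{k+1}}\mathbf 1[w\cdot\tilde x>0]\,d\nu(w)\Big\}.$$

The last coordinate of $w$ supplies a phase or a threshold. For $R\ge\max(\pi,2\pi B)$, the class $\mathcal G_V$ contains every real function of bandwidth $B$ and Fourier ℓ₁-norm at most $V$.

Suppose $\|x\|_p\le1$ and $1/p+1/q=1$. Then $\max(w\cdot x,0)=\int_0^{\|w\|_q}\mathbf 1[w\cdot x>t]\,dt$. On such inputs, $\mathcal H_V$ therefore contains every ReLU network whose group path norm $\sum_j|a_j|\|w_j\|_q$ is at most $V$.

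### 3.3 The network and its training

The network is $f(z)=\sum_{j=1}^d a_j\phi(w_j\cdot z+b_j)$ for $z\in\mathbb R^{k+1}$. We consider two cases:

- $\phi$ is odd and $C^2$, with $\phi'$ and $\phi''$ bounded, and $c=-1$;
- $\phi$ is the ReLU, and $c=2$.

In both cases $\phi(cs)=c\phi(s)$ and $\phi'(cs)=\phi'(s)$. The parameters are initialized independently as

$$w_j\sim\mathrm{Unif}[-R,R]^{k+1},\qquad b_j=0,\qquad a_j=\xi_j\sqrt{2\alpha/d},$$

where $\xi_j$ has a fixed bounded symmetric law of variance one. We write $\mathbb E_w$ for the uniform average over this cube. All parameters follow the gradient flow of

$$\tfrac12\sum_{i=1}^n\big[(f(\tilde x_i)-y_i)^2+(f(c\tilde x_i)-y_i)^2\big].\tag{2}$$

For ReLU, a trajectory is any absolutely continuous solution with $\phi'(0)$ selected from $[0,1]$. Our results hold for all such trajectories. The prediction at $x$ is

$$\bar f(x)=\frac{f(c\tilde x)-cf(\tilde x)}{1-c}.$$

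For odd activations this is the average of $f(\tilde x)$ and $f(-\tilde x)$.

## 4 An ℓ₁ Implicit Bias for Gradient Flow

For a small bias,

$$a\phi(w\cdot z+b)\approx a\phi(w\cdot z)+ab\,\phi'(w\cdot z).$$

Passing from $z$ to $cz$ multiplies the first term by $c$ and leaves the second unchanged. The first term ordinarily dominates training, but it cannot give an example and its copy the same nonzero label. The products $a_jb_j$ must do the fitting, and they grow exponentially on useful neurons.

Put $p_w=(\phi(w\cdot\tilde x_i))_i$ and $v_w=(\phi'(w\cdot\tilde x_i))_i$.

**Theorem 1.** *Fix $\alpha,R>0$ and a sample for which $\mathbb E_w[p_wp_w^T]$ and $\mathbb E_w[v_wv_w^T]$ are nonsingular. Let $\lambda^*$ minimize $\alpha\mathbb E_w\cosh(\lambda\cdot v_w)-\lambda\cdot y$ over $\lambda\in\mathbb R^n$, and set*

$$f^*(x)=\alpha\,\mathbb E_w\big[\sinh(\lambda^*\cdot v_w)\,\phi'(w\cdot\tilde x)\big].\tag{3}$$

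*Fix $\varepsilon>0$ and a probability measure $P$ on $[-1,1]^k$. With probability tending to one as $d\to\infty$, gradient flow converges to a zero of (2), and the limiting predictor satisfies $\|\bar f-f^*\|_{L^2(P)}\le\varepsilon$.*

*Proof.* See Section 8.1. □

By convex duality, the density $\mu(w)=\alpha\sinh(\lambda^*\cdot v_w)$ minimizes

$$\mathbb E_w\big[\mu\operatorname{arcsinh}(\mu/\alpha)-\sqrt{\mu^2+\alpha^2}\big]$$

subject to $\mathbb E_w[\mu v_w]=y$. For $|\mu|\gg\alpha$, the integrand behaves like $|\mu|\log(|\mu|/\alpha)$.

For sine and ReLU, the nonsingularity condition holds whenever the inputs are distinct. For sine, the $2n$ exponentials $e^{\pm iw\cdot\tilde x_i}$ are linearly independent. For ReLU, each feature and its derivative are singular along their own hyperplane. In particular, these networks fit every labeling, including a random one.

## 5 Application of Theorem 1 to Sine Networks

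**Theorem 2.** *There are absolute constants $C_0,C$ such that the following holds. Let $\phi=\sin$. Suppose the labels lie in $[-1,1]$ and the inputs have a density bounded by $R^{k/2}$. Put $H=k\log R$ and $\Lambda=\log(1/\alpha)$, and assume*

$$R\ge n,\qquad H\le n,\qquad \log n\le\Lambda\le\frac{H}{C_0\log^5n}.\tag{4}$$

*Then, for all sufficiently large $d$, every $V\ge0$ and every $g\in\mathcal G_V$, the following holds with probability at least $1-4/n$. Gradient flow converges to a predictor with $\bar f(x_i)=y_i$ for all $i$, and*

$$\sqrt{L(\bar f)}\le\sqrt{L(g)}+C(1+V)\frac{H}{\sqrt{\Lambda n}}.$$

*For the largest permitted $\Lambda$, the last term is $O\big((1+V)\sqrt{k\log R\,\log^5n/n}\big)$.*

*Proof.* See Section 8.2. □

No noise model is assumed. If $g$ is the regression function and $\sigma^2=L(g)$, the excess risk for the largest permitted $\Lambda$ is, up to powers of $\log n$,

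$$\sigma(1+V)\sqrt{\frac{k\log R}{n}}+(1+V)^2\frac{k\log R}{n}.$$

The initialization depends on neither $\sigma$ nor $V$.

The proof splits the Taylor series of $\sinh$ in (3). The low-order terms absorb the training residual and nearly vanish at fresh inputs. The high-order terms form a bandlimited function that obeys a square-root lasso inequality.

The dependence on $n$, $k$ and $R$ is optimal up to logarithmic factors in $n$. The next statement is a bounded-label version of a standard lower bound; compare Klusowski & Barron (2017).

**Proposition 1.** *Assume (4), and let the inputs be uniform on $[-1,1]^k$. For any estimator $\hat f$, there is a distribution of $\pm1$ labels with regression function $g\in\mathcal G_1$ for which $L(\hat f)-L(g)\ge C^{-1}\sqrt{k\log R/n}$ with probability at least $1/2$.*

*Proof.* See Section 8.3. □

## 6 Application of Theorem 1 to ReLU Networks

**Theorem 3.** *Let $\phi$ be the ReLU, and fix $R>0$. Suppose the input distribution has no atoms and $y_i=Y(x_i)$ for some $Y\in\mathcal H_V$ with $V>0$. For every sufficiently small $\alpha$, and then every sufficiently large $d$, the following holds with probability at least $1-3/n$. Gradient flow converges to an interpolant with*

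$$L(\bar f)\le C\,\frac{V^2k\log^4n}{n}.$$

*Proof.* See Section 8.4. □

By Section 3.2, one training procedure serves all the group path norms of [SA], for teachers of any width.

## 7 The Role of the Copies

For $m\in\{0,1\}^k\setminus\{0\}$, let $Y_m(x)=\cos(\pi m\cdot x)$. This function belongs to $\mathcal G_1$ when $R\ge\pi$. Integrating its derivative along $m$ shows that it also belongs to $\mathcal H_{1+2\pi k}$.

**Theorem 4.** *Let $\phi$ be sine or ReLU, and let the inputs be uniform on $[-1,1]^k$. Train only on the examples $(\tilde x_i,Y_m(x_i))$, and let $f_t(\tilde x)$ be the prediction at time $t$. For any $\alpha,R,\varepsilon>0$ and all sufficiently large $d$, some $m$ satisfies*

$$\mathbb E\inf_{t\ge0}L(f_t)\ge\frac12\Big(1-\frac{n+1}{2^k-1}\Big)-\varepsilon.$$

*Proof.* See Section 8.5. □

Without the copies, small error on all these targets therefore requires order $2^k$ samples, at any fixed initial scales and any stopping time. With the copies and $k$ large, $O(k\log^6k)$ samples suffice for a fixed small error with sine activation, by Theorem 2 with $R=n$. For ReLU, $O(k^3\log^4k)$ samples suffice.

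**Limitations.** We analyze gradient flow, and we give no useful bound on the width. An efficient version of Theorem 2 is not expected, given the hardness of learning periodic functions (Shamir, 2016; Song et al., 2021). The input weights barely move, so training works by amplifying suitable neurons. Condition (4) permits $R=n$ when $k\ge C_0\log^5n$, but requires a quasi-polynomial $R$ in fixed dimension. Theorem 3 does not cover label noise.

## References

Anonymous. A spectral approach to generalization and optimization in neural networks. Manuscript under double-blind review. [SA]

F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.

Y. Bai and J. D. Lee. Beyond linearization: On quadratic and higher-order approximation of wide neural networks. *ICLR*, 2020.

A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.

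R. Basri, D. Jacobs, Y. Kasten, and S. Kritchman. The convergence rate of neural networks for learned functions of different frequencies. *NeurIPS*, 2019.

A. Belloni, V. Chernozhukov, and L. Wang. Square-root lasso: Pivotal recovery of sparse signals via conic programming. *Biometrika*, 2011.

L. Chizat and F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. *COLT*, 2020.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

U. Ghai, E. Hazan, and Y. Singer. Exponentiated gradient meets gradient descent. *ALT*, 2020.

M. Haas, D. Holzmüller, U. von Luxburg, and I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.

K. Hajjar and L. Chizat. On the symmetries in the dynamics of wide two-layer neural networks. arXiv:2211.08771, 2022.

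A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

J. M. Klusowski and A. R. Barron. Minimax lower bounds for ridge combinations including neural nets. *ISIT*, 2017.

K. Lyu, Z. Li, R. Wang, and S. Arora. Gradient descent on two-layer nets: Margin maximization and simplicity bias. *NeurIPS*, 2021.

A. Mahankali, J. Z. HaoChen, K. Dong, M. Glasgow, and T. Ma. Beyond NTK with vanilla gradient descent. arXiv:2306.16361, 2023.

V. Muthukumar, K. Vodrahalli, V. Subramanian, and A. Sahai. Harmless interpolation of noisy data in regression. *IEEE J. Sel. Areas Inf. Theory*, 2020.

R. Petit, C. Poon, and G. Peyré. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.

O. Shamir. Distribution-specific hardness of learning neural networks. arXiv:1609.01037, 2016.

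M. J. Song, I. Zadik, and J. Bruna. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.

N. Srebro, K. Sridharan, and A. Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.

M. Telgarsky. Feature selection and low test error in shallow low-rotation ReLU networks. *ICLR*, 2023.

G. Wang, K. Donhauser, and F. Yang. Tight bounds for minimum ℓ₁-norm interpolation of noisy data. *AISTATS*, 2022.

B. Woodworth et al. Kernel and rich regimes in overparametrized models. *COLT*, 2020.

C. Zhang, S. Bengio, M. Hardt, B. Recht, and O. Vinyals. Understanding deep learning requires rethinking generalization. arXiv:1611.03530, 2016.

M. Zhou and R. Ge. Implicit regularization leads to benign overfitting for sparse linear regression. arXiv:2302.00257, 2023.

## 8 Appendix

### 8.1 Proof of Theorem 1

Fix a failure probability $\delta>0$. In this subsection, constants may depend on all the fixed quantities, including $\delta$, but not on $d$, $j$ or time.

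List the training inputs as $z_1,\dots,z_{2n}$, originals first, and let $r\in\mathbb R^{2n}$ be the labels minus the outputs. Put $o_j=(\phi(w_j\cdot z_l+b_j))_l$ and $o'_j=(\phi'(w_j\cdot z_l+b_j))_l$. The flow is

$$\dot a_j=r\cdot o_j,\qquad\dot b_j=a_j\,r\cdot o'_j,\qquad\dot w_j=a_j\sum_lr_lo'_{jl}z_l.$$

Consequently $\dot r=-Kr$, where

$$K=\sum_j\big(o_jo_j^T+a_j^2o'_jo_j'^T+a_j^2N_j\big)$$

and the matrices $N_j$ are bounded and positive semidefinite. For ReLU this holds almost everywhere, since an absolutely continuous preactivation has derivative zero almost everywhere on its zero set.

Let $\gamma=|1-c|/\sqrt{1+c^2}$. For $(p,p')\in\mathbb R^n\times\mathbb R^n$, define slow and fast coordinates

$$\Pi_s(p,p')=\gamma\frac{p'-cp}{1-c},\qquad\Pi_f(p,p')=\frac{p+cp'}{\sqrt{1+c^2}}.$$

Together they form an isometry, with $\Pi_s(p,cp)=0$ and $\Pi_s(p,p)=\gamma p$. Write $r_s,r_f$ for the components of $r$, and $K_{ss},K_{ff},K_{fs}$ for the blocks of $K$. Then $r_s=\gamma(y-\bar f(X))$ and $r_s(0)=\gamma y$.

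Let $\kappa>0$ be a lower bound on the eigenvalues of both Gram matrices in the theorem. Set

$$A=1+\frac{|y|}{\alpha\gamma\kappa},\qquad\beta(t)=\int_0^t|r_f|,\qquad\lambda(t)=2\gamma\int_0^tr_s.$$

We work on the maximal interval on which

$$\int_0^t|r_s|<A,\qquad\beta(t)<d^{-3/4}.\tag{5}$$

Let $p_j,v_j$ denote $p_w,v_w$ at $w=w_j(0)$, and put $u_j=\lambda\cdot v_j$.

**Step 1: every neuron moves little.** When $b_j=0$ we have $\Pi_so_j=0$. Since $\phi$ is Lipschitz, it follows that $|\Pi_so_j|\le C|b_j|$ in general. Hence $m_j=|a_j|+|b_j|+|w_j-w_j(0)|$ satisfies

$$\dot m_j\le C|r|m_j+C|r_f|.$$

Grönwall's inequality and (5) give $m_j=O(d^{-1/2})$.

For smooth $\phi$, call every neuron *regular*. For ReLU, call neuron $j$ regular if $\min_i|w_j(0)\cdot\tilde x_i|>C'd^{-1/2}$, where $C'$ is large enough that its preactivations cannot change sign. For regular neurons,

$$\Pi_so_j=\gamma b_jv_j+O(d^{-1}),\qquad\Pi_fo_j=\sqrt{1+c^2}\,p_j+O(d^{-1/2}),\qquad o'_j=(v_j,v_j)+O(d^{-1/2}).\tag{6}$$

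**Step 2: the initialization.** For large $d$, the following hold together with probability at least $1-\delta$.

1. Both $d^{-1}\sum_jp_jp_j^T$ and $d^{-1}\sum_j\xi_j^2v_jv_j^T$ are at least $\frac34\kappa I$.
2. $|r(0)|\le C$, and at most $C\sqrt d$ neurons are not regular.
3. $\big\|\sum_ja_j(0)\sinh(\lambda\cdot v_j/2)\,p_jv_j^T\big\|\le C$ for all $|\lambda|\le2\gamma A$.

The first follows from the law of large numbers and the second from Markov's inequality. For the third, expand in monomials $\lambda^\ell$, with $\ell$ a multi-index. The $a_j(0)$ are independent and centered, with total variance $2\alpha$. The coefficient of $\lambda^\ell$ therefore has expected norm at most $C^{|\ell|+1}/\ell!$. Summing bounds the expected supremum independently of $d$, and Markov's inequality applies again.

**Step 3: integrating the dynamics.** By (6), a regular neuron satisfies

$$\frac{d}{dt}(a_j\pm b_j)=\pm\frac{\dot u_j}{2}(a_j\pm b_j)+O\big(|r_s|/d+|r_f|\big).$$

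Since $u_j$ is bounded under (5), variation of constants gives

$$a_j\pm b_j=a_j(0)e^{\pm u_j/2}+O(d^{-1}+\beta).\tag{7}$$

**Step 4: convergence.** Equation (7) gives $a_j^2\ge a_j(0)^2-O(d^{-5/4})$ for regular neurons. Together with (6) and Step 2, this shows that for large $d$,

$$K_{ss}\succeq\alpha\gamma^2\kappa I,\qquad K_{ff}\succeq\tfrac12\kappa dI.$$

Now consider $K_{fs}$. The terms containing $a_j^2$ total $O(1)$. So do the irregular neurons, since there are $O(\sqrt d)$ of them and each has $|\Pi_so_j|=O(d^{-1/2})$. By (6),

$$K_{fs}=\gamma\sqrt{1+c^2}\sum_{j\text{ regular}}b_jp_jv_j^T+O(1).$$

Insert $b_j=a_j(0)\sinh(u_j/2)+O(d^{-1}+\beta)$ from (7). Restoring the irregular indices changes the sum by $O(1)$, so the third event of Step 2 gives $\|K_{fs}\|\le C(1+d\beta)$.

Almost everywhere, $\frac d{dt}|r_f|\le-\frac12\kappa d|r_f|+\|K_{fs}\||r_s|$. Integrating gives

$$d\beta(t)\le C+C\int_0^t(1+d\beta)|r_s|.$$

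By Grönwall's inequality, $\beta=O(1/d)$, and hence $\|K_{fs}\|=O(1)$. The corresponding inequality for $r_s$ then gives

$$\alpha\gamma^2\kappa\int_0^t|r_s|\le\gamma|y|+O(1/d).$$

For large $d$, both inequalities in (5) hold with a margin, so they hold for all time. The parameter velocities are integrable, so the parameters converge. Since $r$ is integrable, its limit is zero.

**Step 5: the limit.** For regular neurons, (7) gives

$$a_jb_j=\frac\alpha d\xi_j^2\sinh u_j+O(d^{-3/2}).$$

Fix $x$. Each neuron contributes $O(1/d)$ to $\bar f(x)$. Its contribution is $a_jb_j\phi'(w_j(0)\cdot\tilde x)+O(d^{-3/2})$, except for ReLU neurons with $|w_j(0)\cdot\tilde x|=O(d^{-1/2})$. These exceptions and the irregular neurons form a fraction that tends to zero in probability.

The law of large numbers holds uniformly for $|\lambda|\le2\gamma A$, because the summands are bounded and uniformly Lipschitz in $\lambda$. Therefore, on the event of Step 2,

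$$\bar f(x)-\alpha\mathbb E_w\big[\sinh(\lambda(\infty)\cdot v_w)\phi'(w\cdot\tilde x)\big]\to0$$

in probability. Taking $x=x_i$ shows that the gradient of the objective defining $\lambda^*$ tends to zero at $\lambda(\infty)$. That objective is $\alpha\kappa$-strongly convex, so $\lambda(\infty)\to\lambda^*$.

Thus $\bar f(x)\to f^*(x)$ in probability on this event, for each $x$. Both functions are uniformly bounded there, so the convergence also holds in $L^2(P)$. Finally, $\delta$ was arbitrary. □

### 8.2 Proof of Theorem 2

The inputs are almost surely distinct. By Theorem 1 and dominated convergence over the sample, for large $d$ the flow converges to an interpolant with $\|\bar f-f^*\|_{L^2}\le1/n$, except with probability $1/n$. It remains to bound $L(f^*)$.

Constants are again absolute. Taking $C_0$ large in (4) forces $n$ to be large. Write $u_w=\lambda\cdot v_w$ and $Z(\lambda)=\mathbb E_w\cosh u_w$.

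**Step 0: preparation.** A grid of $e^{CH}$ frequencies approximates every $\cos(w\cdot\tilde x)$ uniformly within $1/n$. The finite-class bound then gives $\mathcal R_n(\mathcal G_M)\le CM\sqrt{H/n}$, as in Theorem 2 of [SA]. Apply (1) at dyadic values of $M$. With probability at least $1-1/n$, for all $M\le2n^2$ and all $h\in\mathcal G_M$,

$$\sqrt{nL(h)}\le|y-h(X)|+\Gamma(1+M),\qquad\Gamma=C\sqrt{H\log^3n}.\tag{8}$$

Choose an even integer $q$ between $H/(200\log n)$ and $H/(100\log n)$. For large $C_0$, condition (4) gives

$$q\ge50\Lambda,\qquad q\ge80\sqrt\Lambda\,\Gamma,\qquad\sqrt\Lambda\le\Gamma\le H/\sqrt\Lambda.\tag{9}$$

Write $\cosh=T+\rho$, where $T$ is the Taylor polynomial of degree $q$. Comparing power series gives

$$0\le\rho(s)\le2^{-q}\cosh2s,\qquad|\rho'(s)|\le2^{-q}\cosh2s,\qquad s\rho'(s)\ge0.\tag{10}$$

For a uniform phase $\vartheta$, let $G(t)=\log\mathbb Ee^{t\cos\vartheta}=\log I_0(t)$ and $\psi=G'$. The function $G$ is even and analytic. It equals $t^2/4+O(t^4)$ near zero and is asymptotic to $|t|$ at infinity, while $\psi$ increases from $-1$ to $1$.

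The classical product $I_0(t)=\prod_l(1+t^2/j_l^2)$, with $\sum_lj_l^{-2}=1/4$, gives $G(2t)\le4G(t)$ and $\psi'\le1/2$. Consequently:

- **(a)** $\psi(t)^2\le G(t)$ and $|t|\le C(1+G(t))$.
- **(b)** $t-2\psi(t)$ has the sign of $t$, and $|t-2\psi(t)|\le CG(t)$.
- **(c)** $G(t)\le C\psi(t)^2$ whenever $|\psi(t)|\le1/2$.

**Step 1: low moments agree with those of independent phases.** Let $x_0=x$ be a fresh input. For nonzero $m\in\mathbb Z^{n+1}$, put

$$\chi_m=\mathbb E_w\exp\Big(iw\cdot\sum_{l=0}^nm_l\tilde x_l\Big).$$

The vector $\sum_lm_lx_l$ has density at most $R^{k/2}$. Since $\int(\sin Rs/Rs)^2ds=\pi/R$, we obtain

$$\mathbb E|\chi_m|^2\le R^{k/2}(\pi/R)^k\le R^{-k/3}\le n^{-33q}.$$

At most $n^{2q}$ vectors satisfy $\|m\|_1\le q$. By Markov's inequality, with probability at least $1-1/n$ over the sample, every such $\chi_m$ has $L^2$-norm in $x$ at most $n^{-15q}$.

Let $S=\sum_i\lambda_i\cos\vartheta_i$, with independent uniform phases. Suppose $\|\lambda\|_1\le n^2$. Expand $T(u_w)$, $T'(u_w)\cos(w\cdot\tilde x_i)$ and $T'(u_w)\cos(w\cdot\tilde x)$ into exponentials. Only vectors with $\|m\|_1\le q$ occur, and the coefficients have absolute sum at most $en^{2q}$. The terms with $m=0$ give the expectations for independent phases, and the third expansion has no such term. Therefore

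$$\begin{aligned}|\mathbb E_wT(u_w)-\mathbb ET(S)|&\le n^{-12},\\ \big|\mathbb E_w[T'(u_w)\cos(w\cdot\tilde x_i)]-\mathbb E[T'(S)\cos\vartheta_i]\big|&\le n^{-12},\\ \big\|\mathbb E_w[T'(u_w)\cos(w\cdot\tilde x)]\big\|_{L^2}&\le n^{-12}.\end{aligned}\tag{11}$$

The rest of the argument is deterministic until its last paragraph.

**Step 2: bounds on the dual solution.** Put

$$\Phi(\lambda)=\mathbb E\cosh S=\prod_iI_0(\lambda_i),\qquad\mathcal A=\{\lambda:\log\Phi(\lambda)\le4\Lambda\}.$$

On $\mathcal A$, property (a) gives $\|\lambda\|_1\le n^2$. By (9) and (10),

$$\mathbb E\rho(S),\ \mathbb E|\rho'(S)|\le2^{-q}\Phi(\lambda)^4\le n^{-12}.\tag{12}$$

Hence $Z\ge\mathbb E_wT(u_w)\ge\Phi-1$ on $\mathcal A$. On its boundary,

$$\alpha Z(\lambda)-\lambda\cdot y\ge e^{3\Lambda}-1-n^2>\alpha Z(0).$$

By convexity, $\lambda^*\in\mathcal A$. From now on $\lambda=\lambda^*$. Comparison with zero gives $\alpha Z(\lambda)\le2n^2$.

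The function $w\mapsto u_w$ is $2n^3$-Lipschitz in the sup norm. For any $w$ in the cube, it is thus within one of $u_w$ on a set of probability at least $(4Rn^3)^{-(k+1)}$. The bound on $Z$ now implies $|u_w|\le CH$ throughout the cube. In particular,

$$\lambda\cdot g(X)\le CHV\qquad\text{for every }g\in\mathcal G_V.\tag{13}$$

**Step 3: separating signal and spike.** Define

$$h(x)=\alpha\mathbb E_w[\rho'(u_w)\cos(w\cdot\tilde x)],\qquad M=\alpha\mathbb E_w|\rho'(u_w)|.$$

Then $h\in\mathcal G_M$ and $M\le\alpha Z\le2n^2$. By (11), $\|f^*-h\|_{L^2}\le n^{-12}$.

Let $\boldsymbol\psi=(\psi(\lambda_i))_i$, $\tau=\alpha\Phi(\lambda)$ and $r=\tau\boldsymbol\psi=\alpha\nabla\Phi(\lambda)$. Since $f^*(X)=y$, estimates (11) and (12) give

$$\|y-h(X)-r\|_\infty\le2n^{-12}.\tag{14}$$

Property (a) gives $|\boldsymbol\psi|\le2\sqrt\Lambda$.

For $|s|\le q/4$, (10) gives $|\rho'(s)|\le1$. Splitting the expectation at this threshold yields

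$$\lambda\cdot h(X)=\alpha\mathbb E_w[u_w\rho'(u_w)]\ge\frac q4(M-1).\tag{15}$$

**Step 4: comparison with $g$.** Put $r_g=y-g(X)$, so that $\|r_g\|_\infty\le1+V$. By (13)–(15),

$$\lambda\cdot(r-r_g)\le CH(1+V)-\frac q4M.$$

Property (b) gives $(\lambda-2\boldsymbol\psi)\cdot r\ge0$ and $\|\lambda-2\boldsymbol\psi\|_1\le C\Lambda$. Since $r$ is a positive multiple of $\boldsymbol\psi$,

$$\lambda\cdot(r-r_g)\ge2|\boldsymbol\psi|(|r|-|r_g|)-C\Lambda(1+V).$$

Combining the two bounds,

$$2|\boldsymbol\psi|(|r|-|r_g|)+\frac q4M\le CH(1+V).\tag{16}$$

We claim that

$$|r|+\Gamma M\le|r_g|+C(1+V)H/\sqrt\Lambda.\tag{17}$$

Suppose first that $\tau\ge2(2+M)$. By (14), $|r_i|\le2+M$, so $|\psi(\lambda_i)|\le1/2$ for all $i$. Property (c) gives

$$C|\boldsymbol\psi|^2\ge\log\Phi=\log\tau+\Lambda\ge\Lambda.$$

Divide (16) by $2|\boldsymbol\psi|$, which lies between $\sqrt\Lambda/C$ and $4\sqrt\Lambda$. The coefficient of $M$ is then at least $q/(16\sqrt\Lambda)\ge\Gamma$, which proves (17).

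Suppose instead that $\tau<2(2+M)$. Then $|r|\le2\sqrt\Lambda\,\tau\le4\Gamma(2+M)$. Dropping the term in $|r|$ from (16) and using (9) gives

$$5\Gamma M\le\frac{qM}{16\sqrt\Lambda}\le|r_g|+C(1+V)H/\sqrt\Lambda.$$

Since $|r|+\Gamma M\le8\Gamma+5\Gamma M$, (17) follows in this case too.

**Step 5: conclusion.** Equations (8), (14) and (17), together with $\|f^*-h\|_{L^2}\le n^{-12}$, give

$$\sqrt{nL(f^*)}\le|r_g|+C(1+V)H/\sqrt\Lambda.$$

By Bernstein's inequality, $|r_g|\le\sqrt{nL(g)}+C(1+V)\sqrt{\log n}$ with probability at least $1-1/n$. The four exceptional events have total probability at most $4/n$. □

### 8.3 Proof of Proposition 1

The functions $\cos(\pi m\cdot x)$, for $m\in\{1,\dots,\lfloor R/\pi\rfloor\}^k$, are orthogonal with squared norm $1/2$. Let $N$ be their number, and put $s=\lceil C_1\sqrt{n/H}\rceil$ for a large constant $C_1$. Under (4), $\log(N/s)\ge H/4$. For a set $I$ of $s$ frequencies, define

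$$g_I=\frac1{2s}\sum_{m\in I}\cos(\pi m\cdot x)\in\mathcal G_1.$$

The Gilbert–Varshamov bound supplies $e^{sH/C}$ such sets with pairwise symmetric differences at least $s/2$. The squared distances between the corresponding functions lie in $[1/(16s),1/(4s)]$.

Give the labels conditional mean $g_I$. Since $|g_I|\le1/2$, the Kullback–Leibler divergences between the sample distributions are at most $Cn/s\le CsH/C_1^2$. For large $C_1$, Fano's inequality shows that for some $I$, $\|\hat f-g_I\|_{L^2}^2\ge1/(64s)$ with probability at least $1/2$. This squared distance is the excess risk. □

### 8.4 Proof of Theorem 3

Each pattern $v_w=(\mathbf 1[w\cdot\tilde x_i>0])_i$ occurs on an open subset of the initialization cube. To see this, decrease the last coordinate of $w$ slightly and rescale. There are finitely many patterns, so their smallest probability $p$ is positive. For small $\alpha$, we have $\alpha\le pV$ with probability at least $1-1/n$ over the sample.

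Put $u_w=\lambda^*\cdot v_w$, $U=\max_w|u_w|$ and $M=\alpha\mathbb E_w|\sinh u_w|$. Then $f^*\in\mathcal H_M$. Let $A=\operatorname{arcsinh}(M/\alpha)$. Since $p\alpha\sinh U\le M$, we have $U\le A+\log(1/p)$.

The function $t\mapsto t\operatorname{arcsinh}(t/\alpha)$ is convex. Jensen's inequality, interpolation and $Y\in\mathcal H_V$ give

$$MA\le\alpha\mathbb E_w[u_w\sinh u_w]=\lambda^*\cdot y\le VU\le V\big(A+\log(1/p)\big).$$

If $M>2V$, then $A\ge\operatorname{arcsinh}(2/p)>\log(1/p)$, and the display gives $M\le2V$, a contradiction. Hence $f^*\in\mathcal H_{2V}$.

Half-spaces produce at most $(n+1)^{k+1}$ patterns, so $\mathcal R_n(\mathcal H_{2V})\le CV\sqrt{k\log n/n}$. Apply (1) with $\delta=1/n$ to the interpolant $f^*$. Theorem 1, with $\varepsilon=V/n$, transfers the bound to $\bar f$ for large $d$, at a further cost of $1/n$ in probability. □

### 8.5 Proof of Theorem 4

Fix a sample with distinct inputs, and use the notation of Section 8.1 with only $n$ training points. Outside an event of arbitrarily small probability, for large $d$, we have $\sum_jp_jp_j^T\succeq\frac34\kappa dI$ and $|r(0)|\le C$ for every target $Y_m$.

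While $\int|r|<d^{-3/4}$, all parameters move by $o(1)$. Thus $K\succeq\frac12\kappa dI$, which gives $\int|r|=O(1/d)$. This bound therefore holds for all time. It follows that $b_j$ and $w_j$ move by $O(d^{-3/2})$, and that

$$a_j(t)=a_j(0)+p_j\cdot\int_0^tr+O(d^{-5/2}).$$

Uniformly in $x$, $t$ and $m$,

$$f_t(\tilde x)=f_0(\tilde x)+\Big(\int_0^tr\Big)\cdot\sum_jp_j\,\phi(w_j(0)\cdot\tilde x)+O(1/d).$$

So $f_t$ is within $O(1/d)$ of a space $W$ of dimension at most $n+1$ that does not depend on $m$.

The $2^k-1$ targets are orthogonal, with squared norm $1/2$. By Bessel's inequality, the squared norms of their projections onto $W$ sum to at most $(n+1)/2$. Their average squared distance from $W$ is therefore at least

$$\frac12\Big(1-\frac{n+1}{2^k-1}\Big).$$

Take expectations over the sample and the initialization, and choose an $m$ that attains at least the average. □
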